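# Sharp last-iterate convergence of the randomized incremental primal-dual method for decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized incremental primal-dual method of Chen, Chen and Ye for smooth convex consensus optimization, in which one random neighborhood of the network communicates per iteration. Its known guarantee is an $O(1/N)$ bound in expectation for the average of $N$ iterates. We prove that the last iterate of the unmodified method has primal residual and consensus error $o(1/N)$, almost surely and in expectation. The expected objective error is at most $(1+o(1))R^2/(4N)$, where $R$ is the initial distance to a saddle point, and the constant $1/4$ is exact for every network and sampling distribution. Averaging the second half of the iterates reduces the worst-case consensus error to the exact order $N^{-3/2}$. These results allow larger step sizes than the original theorem, and the new range is asymptotically optimal on regular graphs with uniform sampling. No strong convexity or error bound is assumed.

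*Keywords:* Decentralized consensus optimization; randomized primal-dual method; last-iterate convergence; supermartingale.

Mathematics Subject Classification 2010: 90C06, 90C25, 90C30

## 1. Introduction

This paper concerns the decentralized consensus optimization (DCO) problem

$$\min_{\hat x\in\mathbb R^n}\ \hat f(\hat x):=\sum_{i=1}^m f_i(\hat x) \tag{1.1}$$

on a connected undirected graph $G$ with $m\ge2$ nodes. The function $f_i$ is known only to node $i$. It is convex, and its gradient is Lipschitz continuous with constant $L_f>0$. We assume that the minimum $f^*$ is attained.

Let $L\in\mathbb R^{m\times m}$ have off-diagonal entries supported on the edges of $G$, and kernel spanned by the all-ones vector $\mathbf 1$. Examples are $D-A$ and $I-D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices.[^a] Partition $M=L\otimes I_n$ into row blocks $M_1,\dots,M_m$. With $x=[x_1;\dots;x_m]$, problem (1.1) becomes

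$$\min_x\ f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{subject to } Mx=0, \tag{1.2}$$

and its saddle point form is

$$\min_x\max_z\ f(x)+\langle z,Mx\rangle. \tag{1.3}$$

We fix a saddle point $(x^*,z^*)$, so that $Mx^*=0$ and $\nabla f(x^*)+M^\top z^*=0$. We write $x_{\rm mean}=\frac1m\sum_i x_i$, and $x_\perp$ for the component of $x$ orthogonal to $\ker M$. Thus $\|x_\perp\|^2=\sum_i\|x_i-x_{\rm mean}\|^2$.

[^a]: The matrix $I-D^{-1/2}AD^{-1/2}$ used in [4] has kernel spanned by $D^{1/2}\mathbf 1$, so it encodes consensus only when $G$ is regular. Our upper bounds for (1.2) do not use the form of the kernel and apply to that matrix as well.

The randomized incremental primal-dual (RIPD) method of Chen, Chen and Ye [4] avoids network-wide communication. Each iteration selects node $i$ with probability $p_i>0$ and updates only its dual block. Let $1/\eta$ and $1/\tau$ be the primal and dual step sizes, taken constant as in both parameter settings of [4], and let $l_i=\|M_i\|$. Under the condition

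$$\eta\ge L_f+4\max_i\frac{l_i^2}{\tau p_i}, \tag{1.4}$$

Theorem 3.1 of [4] bounds the expected primal residual $f(x)-f^*$ and consensus error $\|Mx\|$ by $O(1/N)$ at the *average* of $N$ iterates. It gives no rate for the iterates themselves, although these are what the experiments in [4] report.

We strengthen that theorem in three respects.

1. The *last* iterate has primal residual and consensus error $o(1/N)$, both almost surely and in expectation. We also determine the exact leading constant of its worst-case objective error, which is that of centralized gradient descent.
2. Discarding the first half of the iterates before averaging improves the consensus error from $O(1/N)$ to $O(N^{-3/2})$, and this exponent is sharp.
3. The sum in (1.4) can be replaced by $\max\{L_f/2,\max_i l_i^2/(\tau p_i)\}$, up to a factor $1+O(m^{-1/2})$ for normalized Laplacians. This threshold is asymptotically necessary on regular graphs with uniform sampling.

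To our knowledge, no last-iterate rate of order $1/N$ was previously available for a randomized primal-dual method with constant parameters, without strong convexity or an error bound.

Section 2 discusses earlier work. Section 3 recalls RIPD and states our results. The upper bounds are proved in Sec. 4 and their sharpness in Sec. 5. Section 6 concludes.

## 2. Related Work

RIPD builds on the randomized primal-dual gradient method of Lan and Zhou [11] and is closely related to the stochastic primal-dual hybrid gradient method [3]. For the latter, Alacaoglu, Fercoq and Cevher [1] prove almost sure convergence, ergodic $O(1/N)$ rates, and linear convergence under metric subregularity. Last-iterate bounds for stochastic nonexpansive iterations have recently been obtained in [6, 17]. They concern general nonexpansive maps and do not improve on the residual order $N^{-1/2}$ of the noiseless iteration.

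A similar gap appears for synchronized methods. For the proximal version of EXTRA [16], an instance of the splitting in [5], Pu, Tam and Timms [14] prove a last-iterate consensus error $o(N^{-1/2})$. They obtain $o(1/N)$ after adding momentum. Non-ergodic $O(1/N)$ rates also follow from momentum or varying parameters in [15, 18] and, with random coordinates, in [2].

Faster rates are known for other algorithms. Accelerated gradient tracking attains $O(1/N^2)$ with synchronous communication [12], and [13] gives accelerated asynchronous rates under strong convexity. Our results determine the behavior of RIPD itself and do not compete with these complexities.

The closest result in spirit is due to Davis and Yin [8]. For deterministic Douglas–Rachford splitting with one smooth term and a restricted step size, they obtain a last-iterate rate $o(1/N)$ by constructing a monotone summable sequence. We follow that strategy and borrow several other ideas:

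- The energy in Lemma 4.1 is a two-point version of those in [4, 11].
- Bounding dual increments through the smallest singular value, as in Lemma 4.2, is familiar from nonconvex primal-dual analysis [10].
- Comparison with a noiseless trajectory is used in [6], and Moreau envelopes serve as stochastic potentials in [7].
- The weights in Lemma 4.5 and the Huber example in Sec. 5 are adapted from Drori and Teboulle [9].

The main new step is Lemma 4.3. It turns the fixed-point residual of the mean iteration into a supermartingale for the randomized iteration, whose noise is proportional to the very consensus error we want to bound.

## 3. The Randomized Incremental Primal-Dual Method and Main Results

Let $U_i$ be the orthogonal projector onto the $i$th dual block, and let $P=\sum_i p_iU_i$. For a positive definite matrix $B$, write $\|z\|_B^2=\langle z,Bz\rangle$.

**Algorithm 1 (RIPD [4]).** Choose $x^1,z^1$ and set $x^0=x^1$. For $t=1,2,\dots$, draw $i_t$ independently with $\mathbb P(i_t=i)=p_i$, and compute

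$$\bar x^t=2x^t-x^{t-1},\qquad z^{t+1}=z^t+\tau^{-1}U_{i_t}M\bar x^t, \tag{3.1}$$

$$\tilde z^{t+1}=z^t+P^{-1}(z^{t+1}-z^t),\qquad x^{t+1}=x^t-\eta^{-1}\big(\nabla f(x^t)+M^\top\tilde z^{t+1}\big). \tag{3.2}$$

Only node $i_t$ and its neighbors exchange information in iteration $t$. Our step size condition uses

$$\lambda=\max_i\frac{l_i^2}{\tau p_i},\qquad b=\frac{\|M\|^2}{\tau},\qquad \mu=\max\Big\{\frac{L_f}2,\lambda\Big\},$$

$$\eta_0=\min\Big\{\frac{L_f}2+(\sqrt\lambda+\sqrt b)^2,\ \ \mu+4\sqrt{\mu b}\Big\}. \tag{3.3}$$

Since $\|M\|^2\le\sum_il_i^2\le\tau\lambda$, we have $b\le\lambda$. Hence (1.4) implies $\eta>\eta_0$.

Let $\sigma$ be the smallest positive singular value of $M$, let $\underline p=\min_ip_i$, and put

$$K=\frac{\eta\tau}{\underline p^2\sigma^2},\qquad R^2=\eta\|x^1-x^*\|^2+\tau\|z^1-z^*\|_{P^{-1}}^2. \tag{3.4}$$

Finally, define the gap

$$Q(x)=f(x)-f^*+\langle z^*,Mx\rangle.$$

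It is convex and nonnegative, and it equals the objective error of (1.1) at consensual points.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and suppose that $(1-\delta)\eta\ge\eta_0$. There is a constant $C$, depending only on $\delta$, such that the following hold with $N_0=CK\log(2K)$.*

*(a) For all $N\ge N_0$,*

$$\max\big\{\mathbb E\,Q(x^N),\ \mathbb E[\hat f(x^N_{\rm mean})-f^*]\big\}\le\frac{R^2}{4N}\Big(1+C\Big(\frac{N_0}N\Big)^{1/3}\Big). \tag{3.5}$$

*With $mN_0$ in place of $N_0$, the same statement holds for $\mathbb E[\hat f(x_i^N)-f^*]$ at every node $i$.*

*(b) For all $N\ge N_0$,*

$$\eta\,\mathbb E\|x^N_\perp\|^2+\frac1\tau\sum_{t=N}^\infty\mathbb E\|Mx^t\|^2\le\frac{CKR^2}{N^2}, \tag{3.6}$$

*and $\mathbb E|f(x^N)-f^*|\le CR(R+\sqrt{\tau K}\,\|z^*\|)/N$.*

*(c) The quantities $N|f(x^N)-f^*|$, $N\|Mx^N\|$ and $N\max_i(\hat f(x_i^N)-f^*)$ tend to zero almost surely and in expectation.*

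When $z^*=0$, we have $Q=f-f^*$, and the bound of [4] for the average is $R^2/(2N)$. The leading term of (3.5) is half of this.

The next corollary recovers the ergodic rates of [4] in the larger step size range and improves the consensus rate. Set

$$\underline x^N=\frac1N\sum_{t=2}^{N+1}x^t,\qquad \check x^N=\frac1N\sum_{t=N+1}^{2N}x^t.$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, for all $N\ge1$,*

$$\mathbb E|f(\underline x^N)-f^*|\le\frac{CR(R+\sqrt\tau\|z^*\|_{P^{-1}})}N,\qquad \mathbb E\|M\underline x^N\|\le\frac{C\sqrt{\tau/\underline p}\,R}N. \tag{3.7}$$

*For all $N\ge N_0$,*

$$\mathbb E|f(\check x^N)-f^*|\le\frac{CR^2}N+\frac{C\sqrt{\tau K}\,\|z^*\|R}{N^{3/2}},\qquad \mathbb E\|M\check x^N\|\le\frac{C\sqrt{\tau K}\,R}{N^{3/2}}. \tag{3.8}$$

We now specialize to the sampling rules of [4]. Uniform sampling corresponds to $\alpha=0$ below.

**Corollary 3.2.** *Suppose that $\|M\|\le2$ and $l_i\ge1$ for all $i$, as for the normalized Laplacian. For $\alpha\in[0,2]$, choose*

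$$p_i=\frac{l_i^\alpha}{\sum_jl_j^\alpha},\qquad \tau=\frac2{L_f}\Big(\max_il_i\Big)^{2-\alpha}\sum_jl_j^\alpha.$$

*Then Theorem 3.1 applies, with some $\delta$, whenever $\eta^{-1}<2/\big((1+8/\sqrt m)L_f\big)$.*

Indeed, here $\lambda=\mu=L_f/2$ and $b/\lambda\le4/m$. With the same $\tau$, condition (1.4) requires $\eta^{-1}\le1/(3L_f)$, which is asymptotically six times smaller.

Our second theorem shows in what sense these results cannot be improved.

**Theorem 3.2.** *(a) Fix $L$, $(p_i)$, $L_f$, $\tau$ and $\eta>\eta_0$. There is $c>0$ such that, for every sufficiently large $N$, each of the following is attained by some problem and initial point with $n\le2$ and $R>0$:*

$$\hat f(x^N_{\rm mean})-f^*=\frac{R^2}{4(N-1)+2\eta/L_f},\qquad \|Mx^N\|\ge\frac{cR}N,\qquad \mathbb E\|M\check x^N\|\ge\frac{cR}{N^{3/2}}.$$

*(b) For uniform sampling and $f=0$, there is an initial point with $z^1=0$ and $x^1=x^1_\perp\ne0$ having the following property. For every $1\le N\le\eta\tau/(120\sigma^2)$, some $t\in\{N+1,2N+1\}$ satisfies $\mathbb E\|x^t_\perp\|\ge\|x^1\|/4$.*

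*(c) Let $G$ be regular, let $L=I-D^{-1}A$, and let the sampling be uniform, so that $\eta_0\le(1+8/\sqrt m)\mu$. If $0<\eta\le(1-7/m)\mu$, then for some problem and initial point, $\mathbb E[|f(x^N)-f^*|+\|Mx^N\|^2]$ does not tend to zero.*

The examples in (a) depend on $N$, so they are consistent with Theorem 3.1(c). Part (b) shows that the last iterate can need order $\eta\tau/\sigma^2$ iterations before its disagreement decays. On long cycles, for instance, (3.6) would be false without a restriction on $N$.

## 4. Convergence Analysis

In this section, $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. We repeatedly use $L_f\le2\eta$, $b\le\lambda\le\eta$, $K\ge1$, and the standard inequalities

$$\|\nabla f(x)-\nabla f(y)\|^2\le L_f\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad \|\nabla Q(x)\|^2\le2L_fQ(x).$$

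We first write RIPD as a random fixed-point iteration.

**Definition 4.1.** For a state $w=(x,d,z)$, set

$$v=M(x+d),\qquad s=-\frac1\eta\Big(\nabla f(x)+M^\top z+\frac{M^\top v}\tau\Big),\qquad \xi_i=-\frac{M^\top(p_i^{-1}U_i-I)v}{\eta\tau}. \tag{4.1}$$

With $\mathbb E_i$ denoting expectation over the selected node, define

$$T_iw=\Big(x+s+\xi_i,\ s+\xi_i,\ z+\frac{U_iv}\tau\Big),\qquad Tw=\mathbb E_iT_iw=\Big(x+s,\ s,\ z+\frac{Pv}\tau\Big). \tag{4.2}$$

The states $w^t=(x^t,x^t-x^{t-1},z^t)$ satisfy $w^{t+1}=T_{i_t}w^t$, and every $T_i$ fixes $w^*=(x^*,0,z^*)$. Moreover,

$$\mathbb E_i\xi_i=0,\qquad \eta\,\mathbb E_i\|\xi_i\|^2\le\frac1{\eta\tau^2}\sum_i\frac{l_i^2}{p_i}\|v_i\|^2\le\frac{\|v\|^2}\tau. \tag{4.3}$$

Next we construct a norm on states. There are $\gamma_0\ge2b$ and $\gamma_1>L_f/2$ with

$$\gamma_0+\gamma_1\le\eta_0,\qquad \frac b{\gamma_0}+\frac b{\gamma_1-L_f/2}+\frac{\lambda-b}{\gamma_1}\le1. \tag{4.4}$$

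If the first entry of (3.3) is the minimum, take $\gamma_0=b+\sqrt{\lambda b}$ and $\gamma_1=L_f/2+\lambda+\sqrt{\lambda b}$. The sum of fractions is then at most $b/(b+\sqrt{\lambda b})+\lambda/(\lambda+\sqrt{\lambda b})=1$. Otherwise take $\gamma_0=b+\sqrt{\mu b}$ and $\gamma_1=\mu+2\sqrt{\mu b}$. With $\rho=\sqrt{b/\mu}\le1$, the sum is at most

$$\frac\rho{1+\rho}+\frac\rho2+\frac{1-\rho^2}{1+2\rho}=1-\frac{\rho(1-\rho)}{2(1+\rho)(1+2\rho)}\le1.$$

Put $h=\delta\eta/4$ and $\gamma=\gamma_0+2h$, so that $\eta-\gamma\ge\gamma_1+2h$. Define

$$|w|^2=\eta\|x\|^2+\tau\|z\|_{P^{-1}}^2+2\langle z,Md\rangle+\gamma\|d\|^2.$$

Since $\gamma\ge2b$, the cross term is at most $2^{-1/2}(\tau\|z\|_{P^{-1}}^2+\gamma\|d\|^2)$ in absolute value. Thus $|\cdot|$ is a Euclidean norm, and

$$\eta\|x\|^2\le|w|^2\asymp\eta\|x\|^2+\eta\|d\|^2+\tau\|z\|_{P^{-1}}^2,\qquad |w^1-w^*|=R. \tag{4.5}$$

For two states $w,u$, let $\Delta$ denote the value of a quantity at $w$ minus its value at $u$. With $g=\nabla f(x)$, set

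$$\mathcal D(w,u)=\langle\Delta g,\Delta x\rangle+\eta\|\Delta d\|^2+\eta\|\Delta s\|^2+\|\Delta v\|^2/\tau.$$

All four terms are nonnegative.

**Lemma 4.1.** *For all states $w,u$,*

$$\mathbb E_i|T_iw-T_iu|^2\le|w-u|^2-\frac\delta8\mathcal D(w,u). \tag{4.6}$$

**Proof.** Every vector in this proof is a difference, and we omit $\Delta$. A superscript $+$ denotes the value after applying $T_i$. Put $\nu=\|v\|^2/\tau$ and $\tilde z=z+U_iv/(\tau p_i)$, so that $\eta d^+=-g-M^\top\tilde z$. Then

$$\begin{aligned}
\eta\|x^+\|^2-\eta\|x\|^2&=-2\langle g,x^+\rangle-2\langle\tilde z,Mx\rangle-2\langle\tilde z,Md^+\rangle-\eta\|d^+\|^2,\\
\mathbb E_i\langle\tilde z,Mx\rangle&=\langle z+v/\tau,\ v-Md\rangle,\\
\tau\mathbb E_i\|z^+\|_{P^{-1}}^2-\tau\|z\|_{P^{-1}}^2&=2\langle z,v\rangle+\nu.
\end{aligned}$$

Let $\zeta=M^\top(\tilde z-z^+)=\tau^{-1}(p_i^{-1}-1)M^\top U_iv$ and $\bar\zeta=\mathbb E_i\zeta=\tau^{-1}M^\top(I-P)v$. These satisfy $\|\bar\zeta\|^2\le b\nu$ and $\mathbb E_i\|\zeta\|^2\le\lambda\nu$. The three identities show that $\mathbb E_i|T_iw-T_iu|^2-|w-u|^2$ equals

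$$\begin{aligned}
&-2\langle g,x\rangle-(\eta-\gamma)\big(\|s\|^2+\mathbb E_i\|\xi_i\|^2\big)-\gamma\|d\|^2-\nu\\
&\qquad+\frac2\tau\langle v,Md\rangle-2\langle g,s\rangle-2\langle\bar\zeta,s\rangle-2\mathbb E_i\langle\zeta-\bar\zeta,\xi_i\rangle.
\end{aligned} \tag{4.7}$$

By Young's inequality and $\|g\|^2\le L_f\langle g,x\rangle$,

$$\begin{aligned}
\frac2\tau\langle v,Md\rangle&\le(\gamma_0+h)\|d\|^2+\frac{b\nu}{\gamma_0+h},\\
-2\langle g,s\rangle&\le\frac{L_f+h}2\|s\|^2+\frac{2L_f}{L_f+h}\langle g,x\rangle,\\
-2\langle\bar\zeta,s\rangle&\le\Big(\gamma_1-\frac{L_f}2+h\Big)\|s\|^2+\frac{\|\bar\zeta\|^2}{\gamma_1-L_f/2+h},\\
-2\mathbb E_i\langle\zeta-\bar\zeta,\xi_i\rangle&\le(\gamma_1+h)\mathbb E_i\|\xi_i\|^2+\frac{\lambda\nu-\|\bar\zeta\|^2}{\gamma_1+h}.
\end{aligned}$$

The sum of the right sides increases with $\|\bar\zeta\|^2$, so we may replace this quantity by $b\nu$. Adding $h$ multiplies each denominator in (4.4) by at least $1+\delta/4$. Therefore (4.7) is at most

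$$-\frac{2h}{L_f+h}\langle g,x\rangle-h\|d\|^2-\frac h2\|s\|^2-\frac\delta{4+\delta}\nu\le-\frac\delta8\mathcal D(w,u).\qquad\square$$

We measure the motion of the mean iteration by

$$r(w)=|Tw-w|^2,\qquad a(w)=\eta\|s\|^2,\qquad \phi(w)=\frac{\|v\|^2+\|Ms\|^2}\tau+\eta\|s-d\|^2.$$

By Jensen's inequality, the bound (4.6) also holds for $|Tw-Tu|^2$. In particular, $\sqrt r$ is $2$-Lipschitz, and

$$r(Tw)\le r(w)-\frac\delta8\mathcal D(Tw,w). \tag{4.8}$$

From $Tw-w=(s,s-d,Pv/\tau)$ and $Mx=v-Ms+M(s-d)$ we obtain

$$r\asymp a+\eta\|s-d\|^2+\frac{\|v\|_P^2}\tau,\qquad r\le C(a+\phi),\qquad \|Mx\|^2\le3\tau\phi. \tag{4.9}$$

The quantity $\phi$ controls both the noise and the consensus error. The next lemma bounds it by the *decrease* of $r$.

**Lemma 4.2.** *For all states $w,u$,*

$$\phi(w)\le2\phi(u)+C\mathcal D(w,u),\qquad \phi(u)\le CK\big(r(u)-r(Tu)\big).$$

**Proof.** The function $\sqrt\phi$ is a seminorm of $(v,s,d)$. Its square at $(\Delta v,\Delta s,\Delta d)$ is at most $C\mathcal D(w,u)$, which proves the first claim.

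For the second, let $v,s,d$ belong to $u$, take differences for the pair $(Tu,u)$, and write $\mathcal D=\mathcal D(Tu,u)$. We have $s-d=\Delta d$ and $Ms=\Delta v-M\Delta d$. Hence $\phi(u)\le\|v\|^2/\tau+C\mathcal D$. By (4.1),

$$M^\top Pv/\tau=M^\top\Delta z=-\eta\Delta s-\Delta g-M^\top\Delta v/\tau,$$

so $\|M^\top Pv\|^2\le C\eta\tau^2\mathcal D$. Since $v$ lies in the range of $M$, we can write $v=My$ with $\|y\|\le\|v\|/\sigma$. Then

$$\underline p\|v\|^2\le\langle Pv,My\rangle\le\|M^\top Pv\|\,\|v\|/\sigma.$$

Thus $\|v\|^2/\tau\le CK\mathcal D$, and (4.8) completes the proof. $\square$

Inequality (4.8) concerns $T$ and not the random maps $T_i$. We transfer it to them by taking an envelope.

**Lemma 4.3.** *There is $C_1\ge1$, depending only on $\delta$, such that*

$$W(w)=\min_u\big\{|w-u|^2+C_1Kr(u)\big\}$$

*satisfies*

$$\mathbb E_iW(T_iw)\le W(w)-c\,\phi(w). \tag{4.10}$$

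*Moreover, $W(w)\le|w-w^*|^2$, and*

$$c\big(r+a+\phi+\eta\|x_\perp\|^2\big)\le W\le CK(a+\phi). \tag{4.11}$$

**Proof.** The minimum is attained by continuity and coercivity. The noise $T_iw-Tw=(\xi_i,\xi_i,(U_i-P)v/\tau)$ is linear in $v$. Its variance $\mathcal N(v)=\mathbb E_i|T_iw-Tw|^2$ is therefore a nonnegative quadratic form, and $\mathcal N(v)\le C\|v\|^2/\tau$ by (4.3) and (4.5).

Let $v_w,v_u$ be the values of $v$ at $w,u$. The random vectors $T_iw-Tu$ and $T_iw-T_iu$ have the same mean, so

$$\begin{aligned}
\mathbb E_i|T_iw-Tu|^2&=\mathbb E_i|T_iw-T_iu|^2+\mathcal N(v_w)-\mathcal N(\Delta v)\\
&\le|w-u|^2-\frac\delta8\mathcal D(w,u)+2\sqrt{\mathcal N(\Delta v)\mathcal N(v_u)}+\mathcal N(v_u)\\
&\le|w-u|^2-\frac\delta{16}\mathcal D(w,u)+C_0\phi(u),
\end{aligned}$$

where $C_0$ depends only on $\delta$. By Lemma 4.2, we can choose $C_1$ so that $C_1K(r(u)-r(Tu))\ge(C_0+1)\phi(u)$ for all $u$.

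Now let $u$ attain $W(w)$, and use $Tu$ as a competitor in each $W(T_iw)$. This gives

$$\mathbb E_iW(T_iw)\le W(w)-\frac\delta{16}\mathcal D(w,u)-\phi(u).$$

The first claim of Lemma 4.2 yields (4.10).

The upper bounds on $W$ follow from the competitors $w^*$ and $w$, together with (4.9). For the lower bound, (4.10) and $W\ge0$ give $\phi\le CW$. At the minimizer $u=(x',d',z')$ we have $\sqrt{r(w)}\le\sqrt{r(u)}+2|w-u|$, so $a\le r\le CW$. Finally, (4.9) implies

$$\eta\|x'_\perp\|^2\le2\eta\|v_u\|^2/\sigma^2+2\eta\|d'\|^2\le CKr(u).$$

Together with $\eta\|x-x'\|^2\le|w-u|^2$, this gives $\eta\|x_\perp\|^2\le CW$. $\square$

We use $W$ to correct the Lagrangian $\Lambda(w)=f(x)-f^*+\langle z,Mx\rangle$ so that it decreases in expectation.

**Lemma 4.4.** *There is $C_2$, depending only on $\delta$, such that for every $\epsilon\in(0,1/2]$ the function $\Phi_\epsilon=\Lambda+(8/\delta)r+(C_2/\epsilon)W$ satisfies*

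$$(1-\epsilon)Q+W\le\Phi_\epsilon\le2Q+CW/\epsilon, \tag{4.12}$$

$$\mathbb E_i\Phi_\epsilon(T_iw)\le\Phi_\epsilon(w)-(1-\epsilon)a(w)-\phi(w). \tag{4.13}$$

**Proof.** We have $\Lambda-Q=\langle M^\top(z-z^*),x_\perp\rangle$, and (4.1) gives

$$M^\top(z-z^*)=-\eta s-\nabla Q(x)-M^\top v/\tau.$$

By (4.11), the squared norm of this vector is at most $C\eta(Q+W)$. Consequently,

$$|\Lambda-Q|\le C\sqrt{(Q+W)W}\le\epsilon Q+CW/\epsilon,$$

which proves (4.12) for large $C_2$.

Smoothness, (4.3) and convexity give

$$\mathbb E_if(x+s+\xi_i)\le f(x+s)+\phi\le f(x)+\langle\nabla f(x),s\rangle+\mathcal D(Tw,w)+\phi.$$

The expected increment of $\langle z,Mx\rangle$ is

$$\langle z,Ms\rangle+\tau^{-1}\mathbb E_i\langle U_iv,M(x+s+\xi_i)\rangle\le\langle z,Ms\rangle+C\phi.$$

Since $\langle\nabla f(x)+M^\top z,s\rangle=-a-\langle v,Ms\rangle/\tau$, we conclude that

$$\mathbb E_i\Lambda(T_iw)\le\Lambda(w)-a+\mathcal D(Tw,w)+C\phi.$$

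On the other hand, the Lipschitz property of $\sqrt r$, together with (4.8) and (4.9), shows that

$$\mathbb E_ir(T_iw)\le\Big(\sqrt{r(Tw)}+2\sqrt{\mathcal N(v)}\Big)^2\le r(w)-\frac\delta8\mathcal D(Tw,w)+C\sqrt{a\phi}+C\phi.$$

The expected increment of $\Lambda+(8/\delta)r$ is thus at most $-(1-\epsilon)a+C\phi/\epsilon$. Adding $C_2/\epsilon$ times (4.10) proves (4.13) for large $C_2$. $\square$

The last lemma produces the constant $1/4$.

**Lemma 4.5.** *Let $\kappa\in(0,1]$ and $J\ge1$. Suppose that $X_k,F_k,a_k,e_k\ge0$ and $q_k\in\mathbb R$ satisfy, for $0\le k<J$,*

$$q_k^2\le a_kX_k,\quad X_{k+1}\le X_k-2q_k+e_k,\quad F_k\le q_k+e_k,\quad F_{k+1}\le F_k-\kappa a_k.$$

*Then $4\kappa JF_J\le X_0+11\sum_{k<J}e_k$.*

**Proof.** Note that $q_k\ge-e_k$. Replace $(F_k,a_k,q_k)$ by $(\kappa F_k,\kappa^2a_k,\kappa\max\{q_k,0\})$. The hypotheses then hold with $\kappa=1$, provided the error in the second one is raised to $3e_k$.

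Set $\theta_k=k/(2J-k)$ and $Y_k=(1-\theta_k^2)X_k+4J\theta_kF_k$. Write $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. Since $2J(\theta'-\theta)=(1+\theta)(1+\theta')\le4$, we get

$$Y_{k+1}-Y_k\le-(\theta'^2-\theta^2)X_k+2(1+\theta')(\theta+\theta')q_k-4J\theta'a_k+11e_k.$$

The first three terms have nonpositive sum, because $q_k^2\le a_kX_k$ and

$$4J\theta'(\theta'^2-\theta^2)-(1+\theta')^2(\theta+\theta')^2=(\theta'^2-\theta^2)(1-\theta'^2)\ge0.$$

Sum over $k$, and use $Y_0=X_0$ and $Y_J=4JF_J$. $\square$

**Proof of Theorem 3.1.** Write $Q_t,W_t,\phi_t,\Phi_t$ for the values of $Q,W,\phi,\Phi_{1/2}$ at $w^t$. By Lemmas 4.3 and 4.4, $(W_t)$ and $(\Phi_t)$ are nonnegative supermartingales. Also $W_1\le R^2$ and $\Phi_1\le CR^2$.

*Step 1: Rates in expectation.* Convexity gives $\mathcal D(w,w^*)\ge Q(x)+\|v\|^2/\tau$. Lemma 4.1 with $u=w^*$ therefore yields

$$\mathbb E|w^t-w^*|^2\le R^2,\qquad \sum_{t\ge1}\mathbb E\big[Q_t+\|v^t\|^2/\tau\big]\le CR^2. \tag{4.14}$$

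By (4.11) and (4.13),

$$\sum_{t\ge k}\mathbb EW_t\le CK\,\mathbb E\Phi_k. \tag{4.15}$$

Let $S_k=\sum_{t\ge k}\mathbb E\Phi_t$. Combining (4.12), (4.14) and (4.15), we find that $S_k$ is finite and

$$S_k\le C_3R^2+C_3K\,\mathbb E\Phi_k=C_3R^2+C_3K(S_k-S_{k+1}),$$

where $C_3\ge1$ depends only on $\delta$. Equivalently,

$$S_{k+1}-C_3R^2\le\Big(1-\frac1{C_3K}\Big)(S_k-C_3R^2).$$

As $S_1\le CKR^2$, it follows that $S_k\le CR^2$ for $k\ge k_0:=1+C_3K\log K$.

The sequences $\mathbb E\Phi_t$ and $\mathbb EW_t$ are nonincreasing. Hence, using (4.15) again,

$$\mathbb E\Phi_N\le\frac2NS_{\lceil N/2\rceil},\qquad \mathbb EW_N\le\frac{CK}N\,\mathbb E\Phi_{\lceil N/2\rceil}. \tag{4.16}$$

For $N\ge4k_0$ we obtain

$$\mathbb E\Phi_N\le\frac{CR^2}N,\qquad \sum_{t\ge N}\mathbb EW_t\le\frac{CKR^2}N,\qquad \mathbb EW_N\le\frac{CKR^2}{N^2}. \tag{4.17}$$

Choose the constant in $N_0$ so that $N_0\ge\max\{8k_0,K\}$. By (4.10), $\sum_{t\ge N}\mathbb E\phi_t\le C\,\mathbb EW_N$. Part (b) now follows from (4.9), (4.11), (4.12) and

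$$|f(x)-f^*|\le Q(x)+|\langle z^*,Mx\rangle|. \tag{4.18}$$

*Step 2: The leading constant.* Let $N_1\in\{N_0,mN_0\}$ and $N\ge N_1$. Put

$$\epsilon=\tfrac12(N_1/N)^{1/3},\qquad k=\lceil\epsilon N\rceil.$$

Then $k\ge\epsilon N\ge4k_0\ge4$, so $N-k\ge(1-5\epsilon/4)N$. Define

$$X_t=\eta\,\mathbb E\|x^t-x^*\|^2,\quad F_t=\mathbb E\Phi_\epsilon(w^t),\quad a_t=\mathbb E\,a(w^t),\quad q_t=-\eta\,\mathbb E\langle s^t,x^t-x^*\rangle.$$

The Cauchy–Schwarz inequality gives $q_t^2\le a_tX_t$. Expanding the square and using (4.3) and (4.11) gives $X_{t+1}\le X_t-2q_t+C\,\mathbb EW_t$. By convexity,

$$\Lambda(w)\le\langle\nabla f(x)+M^\top z,x-x^*\rangle=-\eta\langle s,x-x^*\rangle-\langle v,Mx\rangle/\tau,$$

so $F_t\le q_t+C\,\mathbb EW_t/\epsilon$.

In view of (4.13), Lemma 4.5 applies on the interval $[k,N]$ with $\kappa=1-\epsilon$ and $e_t=C\,\mathbb EW_t/\epsilon$. We have $X_k\le R^2$ by (4.14). By (4.17),

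$$\sum_{t\ge k}e_t\le\frac{CKR^2}{\epsilon^2N}\le C\epsilon R^2.$$

Together with (4.12), this gives $\mathbb EQ_N\le(1+C\epsilon)R^2/(4N)$.

For any $x,y$, smoothness and $\|\nabla Q\|^2\le2L_fQ$ imply

$$Q(y)\le(1+\epsilon)Q(x)+C\eta\|y-x\|^2/\epsilon. \tag{4.19}$$

Take $x=x^N$. For $y=\mathbf 1\otimes x_{\rm mean}$ we have $\|y-x\|=\|x_\perp\|$, and we use $N_1=N_0$. For $y=\mathbf 1\otimes x_i$ we have $\|y-x\|^2\le(m+1)\|x_\perp\|^2$, and we use $N_1=mN_0$. In both cases, (3.6) bounds the expectation of the last term of (4.19) by $C\epsilon^2R^2/N$. This proves (a).

*Step 3: The little-$o$ rates.* Since $S_k\to0$, (4.16) gives $N\mathbb E\Phi_N\to0$ and $N^2\mathbb EW_N\to0$. Cauchy condensation and (4.16) also give

$$\sum_j2^j\,\mathbb E\Phi_{2^j}<\infty,\qquad \sum_j4^j\,\mathbb EW_{2^j}<\infty.$$

For each $\rho>0$, the maximal inequality for nonnegative supermartingales yields

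$$\mathbb P\Big(\sup_{t\ge2^j}\Phi_t>\rho2^{-j}\Big)\le\frac{2^j\,\mathbb E\Phi_{2^j}}\rho,\qquad \mathbb P\Big(\sup_{t\ge2^j}W_t>\rho4^{-j}\Big)\le\frac{4^j\,\mathbb EW_{2^j}}\rho.$$

By the Borel–Cantelli lemma, $N\Phi_N\to0$ and $N^2W_N\to0$ almost surely. We have $Q_N\le2\Phi_N$ and $\|Mx^N\|^2\le C\tau W_N$. Also, (4.19) with $\epsilon=1/2$ gives $\max_i\hat f(x_i^N)-f^*\le Cm\Phi_N$. These bounds and (4.18) prove (c). $\square$

**Proof of Corollary 3.1.** The bounds (3.8) follow from Jensen's inequality, (3.5), (3.6) and (4.18).

For (3.7), summing the dual updates gives, for $k<k'$,

$$\sum_{t=k+1}^{k'}Mx^t=\tau P^{-1}(z^{k'}-z^k)+M(d^{k'}-d^k)-\sum_{t=k}^{k'-1}(P^{-1}U_{i_t}-I)v^t. \tag{4.20}$$

The last sum consists of martingale differences whose mean squared $P$-norms are at most $\mathbb E\|v^t\|^2$. By (4.5) and (4.14), each of the three terms on the right has mean squared $P$-norm at most $C\tau R^2$. Taking $k=1$ and $k'=N+1$, we get $\mathbb E\|M\underline x^N\|_P^2\le C\tau R^2/N^2$. Convexity and (4.14) give $\mathbb EQ(\underline x^N)\le CR^2/N$. Now apply (4.18). $\square$

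## 5. Worst-Case Examples

This section proves Theorem 3.2. Unless stated otherwise, $n=1$ and $z^1=0$. While the primal iterates remain consensual, the dual variable stays zero and the random selections have no effect.

**Proof of part (a).** *The objective constant.* Let every $f_i(y)$ equal $L_fy^2/2$ for $|y|\le1$, and $L_f(|y|-1/2)$ otherwise. Take $x^*=z^*=0$ and $x^1=\rho\mathbf 1$, where $\rho=1+2(N-1)L_f/\eta$. Then $x^N=\frac{1+\rho}2\mathbf 1$. The objective error is $mL_f\rho/2$ and $R^2=\eta m\rho^2$, which gives the stated identity.

*The last-iterate consensus error.* Take

$$f_1(y)=\eta y+\frac{L_f}2\min\{y,0\}^2,\qquad f_i(y)=\eta y\quad(i\ne1),$$

and start at $x^1=(N-3)\mathbf 1$. The saddle point does not depend on $N$, so $R=O(N)$. We have $x^t=(N-2-t)\mathbf 1$ for $1\le t\le N-1$, and $x^N=-2\cdot\mathbf 1+(L_f/\eta)\mathbf e_1$. Thus $\|Mx^N\|$ is a positive constant independent of $N$.

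*The tail average.* Let $n=2$, write $x_j=(\alpha_j,\beta_j)$, and fix a unit vector $u\in\mathbb R^m$ orthogonal to $\mathbf 1$. With $\epsilon=N^{-1/2}$, set

$$f_j(x_j)=\frac{L_f}4(\alpha_j+\epsilon u_j\beta_j)^2,\qquad x_j^1=(0,1),\qquad x^*=z^*=0.$$

The gradients are $L_f$-Lipschitz, and $R^2=\eta m$. In this example, implicit constants are independent of $N$ and $t$. By (4.17) and $\mathbb EW_t\le R^2$, we have $\mathbb EW_t=O(t^{-2})$ for all $t\ge1$. Hence $x^t_\perp$, $s^t$, $d^t$ and $v^t$ all have expected norm $O(1/t)$.

Let $\bar\beta_t$ be the mean of the $\beta_j^t$, and put

$$y_t=\sum_ju_j(\alpha_j^t+\epsilon u_j\beta_j^t)=\epsilon\bar\beta_t+O(\|x^t_\perp\|).$$

Averaging (3.2) over the nodes gives $\bar\beta_{t+1}=\bar\beta_t-\kappa\epsilon y_t$, where $\kappa=L_f/(2\eta m)$. Therefore

$$\mathbb E\bar\beta_t=(1-\kappa/N)^{t-1}+O(\epsilon\log N)\qquad(t\le2N).$$

For $\tilde u=u\otimes(1,0)^\top$ we have $\langle\tilde u,\nabla f(x^t)\rangle=L_fy_t/2$. By (4.1), $\mathbb E\|\nabla f(x^t)+M^\top z^t\|=O(1/t)$. It follows that

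$$\langle M\tilde u,\mathbb E(z^{2N}-z^N)\rangle=\frac{L_f\epsilon}2\big(e^{-\kappa}-e^{-2\kappa}+o(1)\big).$$

Taking expectations in (4.20) with $k=N$ and $k'=2N$ gives $N\|\mathbb EM\check x^N\|\ge c\epsilon$ for large $N$. $\square$

**Proof of part (b).** Let $x^1$ be a unit vector with $M^\top Mx^1=\sigma^2x^1$. Put $\beta=\sigma^2/(\eta\tau)$ and $\omega=\sqrt{\beta/m}$. We may assume $\beta\le1/120$, since otherwise there is nothing to prove. By linearity, $\mathbb Ex^{t+1}=\alpha_tx^1$ and $M^\top\mathbb Ez^{t+1}=\eta\omega y_tx^1$, where $\alpha_{-1}=\alpha_0=1$, $y_0=0$, and

$$\alpha_{t+1}=\alpha_t-\omega y_t-\beta(2\alpha_t-\alpha_{t-1}),\qquad y_{t+1}=y_t+\omega(2\alpha_t-\alpha_{t-1}).$$

The complex numbers $\psi_t=\alpha_t+\mathrm iy_t$ satisfy

$$\psi_{t+1}=(1+\mathrm i\omega)\psi_t-\beta(2\alpha_t-\alpha_{t-1})+\mathrm i\omega(\alpha_t-\alpha_{t-1}).$$

If $|\psi_k|\le2$ for all $k\le t$, then $|\alpha_t-\alpha_{t-1}|\le2\omega+6\beta$. Hence

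$$|\psi_{t+1}-e^{\mathrm i\omega}\psi_t|\le3\omega^2+6\beta+6\beta\omega\le15\beta.$$

By induction, $|\psi_t-e^{\mathrm i\omega t}|\le15\beta t\le1/4$ for $t\le1/(60\beta)$. One of $|\cos N\omega|$ and $|\cos2N\omega|$ is at least $1/2$. Thus $\max\{|\alpha_N|,|\alpha_{2N}|\}\ge1/4$, and Jensen's inequality proves the claim. $\square$

**Proof of part (c).** If $\eta\le L_f/2$, take $f_i(y)=L_fy^2/2$ and $x^1=\mathbf 1$. Then $x^t=(1-L_f/\eta)^{t-1}\mathbf 1$, and the objective does not tend to zero.

Otherwise $\mu=\lambda$. Since $b\le4\lambda/m$, the hypothesis implies

$$\eta\le\frac{m-1}{m+2}(\lambda-b). \tag{5.1}$$

Take $f=0$, $x^1=0$ and $0\ne z^1\perp\mathbf 1$. Here $M$ is symmetric and all $l_i$ are equal. Put $p=1/m$, $\nu=\|v\|^2/\tau$ and $\chi=(m/\tau)MU_iv$. Then

$$\eta d^+=-Mz-\chi,\quad Mz^+=Mz+p\chi,\quad \mathbb E_i\chi=Mv/\tau,\quad \mathbb E_i\|\chi-\mathbb E_i\chi\|^2\ge(\lambda-b)\nu.$$

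Consider

$$H=\eta\|x\|^2+\tau m\|z_\perp\|^2+\langle z,M(2d-x)\rangle.$$

The expected increments of its three terms are

$$-\mathbb E_i\langle Mz+\chi,2x+d^+\rangle,\qquad 2\langle z,v\rangle+(1-p)\nu,\qquad \mathbb E_i\big[\langle z,M(d^+-2d)\rangle+p\langle\chi,d^+-x\rangle\big].$$

The inner products with $z$ cancel in the sum, and so

$$\begin{aligned}
\mathbb E_iH^+-H&\ge(1-p)\Big(1+\frac{\lambda-b}\eta\Big)\nu-\frac{2+p}\tau\langle v,Mx\rangle-\frac{1-p}\tau\mathbb E_i\langle v,Md^+\rangle\\
&\ge\frac{2+p}\tau\langle v,Md\rangle-\frac{1-p}\tau\mathbb E_i\langle v,Md^+\rangle.
\end{aligned}$$

The second inequality holds because (5.1) makes the coefficient of $\nu$ at least $2+p$.

Let $B_N=\sum_{t=1}^N\|Md^t\|^2$. Since $x^0=x^1=0$, telescoping and Young's inequality give

$$\sum_{t=1}^N\langle v^t,Md^t\rangle=\tfrac12\|Mx^N\|^2+\tfrac32B_N,\qquad \sum_{t=1}^N\langle v^t,Md^{t+1}\rangle\le\tfrac12\|Mx^{N+1}\|^2+\tfrac12B_N.$$

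Consequently,

$$\mathbb EH_{N+1}+\frac1{2\tau}\mathbb E\|Mx^{N+1}\|^2\ge H_1=\tau m\|z^1\|^2>0. \tag{5.2}$$

Suppose that $\mathbb E\|Mx^t\|^2\to0$. Since $x^t\perp\mathbf 1$ for all $t$, the vectors $x^t$, $d^t$ and $\chi^t$ tend to zero in mean square. So do $Mz^t=-\eta d^{t+1}-\chi^t$ and $z^t_\perp$. Hence $\mathbb EH_t\to0$, which contradicts (5.2). $\square$

## 6. Conclusion

RIPD needs neither averaging nor added momentum to converge at the rate $o(1/N)$ on smooth convex consensus problems. After an initial phase, the worst-case objective error of its last iterate has the leading constant of centralized gradient descent, and its tail average has consensus error $O(N^{-3/2})$. On large regular graphs with uniform sampling, this holds for essentially every step size at which the method converges in mean square.

The exact length of the initial phase remains open. For uniform sampling, our $N_0$ exceeds the lower bound of Theorem 3.2(b) by a factor of order $m^2\log(2K)$.
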